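# How far from the data can Stochastic deNOising REgularization settle?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic deNOising REgularization (SNORE) adds noise of level $\sigma$ to the current image before denoising it, so that the denoiser receives inputs like its training data. This purpose is only met if the current image is itself close to the clean images. We determine how far from them SNORE can settle in dimension $d$, for the exact denoiser of any compactly supported prior. Without re-noising, every local minimum of the regularization lies within $\sigma\sqrt d$ of the support. With re-noising, the worst distance is $(1+o(1))\,\sigma d/\sqrt{2\log d}$, far beyond the norm of the injected noise. We then prove that the randomness of the algorithm repairs this defect. With a constant normalized step-size $h$, the long-run root mean square distance to the support is $O(\sigma\sqrt{d/h}\,\log(e/h))$, uniformly over priors. Random data show that $\sqrt{d/h}$ cannot be improved over exponentially long runs. The upper bound rests on a new Gaussian inequality for a convex function perturbed by its own gradient.

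## 1 Introduction

Variational image restoration estimates an image by solving

$$\min_{x\in\mathbb R^d}\ \mathcal F(x)+\alpha\mathcal R(x),\tag{1}$$

where $\mathcal F$ is a data-fidelity term, $\mathcal R$ is a regularization and $\alpha>0$. In Regularization by Denoising (RED) (Romano et al., 2017), the gradient of $\mathcal R$ is given by the residual of a denoiser. This denoiser is trained on noisy images, but RED evaluates it on iterates that carry little noise.

Renaud et al. (2024a) introduced SNORE to remove this mismatch. At each iteration, they add Gaussian noise of the training level $\sigma$ to the input of the denoiser. The result is a stochastic gradient descent for an explicit regularization, which favors images whose noisy versions resemble noisy data. They prove convergence to critical points, and they observe on a one-dimensional example that the new regularization seems easier to minimize.

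Having the right noise level does not suffice to resemble the training data. Training inputs lie within about $\sigma\sqrt d$ of the set of clean images. If an iterate is much farther from this set, its noisy versions remain outside the training domain. This leads to our question: *how far from the clean images can SNORE settle?*

The key observation is that stability bounds the Jacobian of the denoiser at a point for RED, but only its Gaussian average for SNORE. In high dimension, a denoiser can jump between very distant images while this average stays small. The objective does not penalize such jumps. The algorithm does feel them, because they are the noise of its stochastic gradient.

**Contributions.** **(a)** We prove that the worst distance between a local minimum of the SNORE regularization and the data is $(1+o(1))\sigma d/\sqrt{2\log d}$ (Proposition 3.2), against $\sigma\sqrt d$ for RED. **(b)** We prove a Gaussian inequality for convex functions (Proposition 3.3). We deduce that a constant step-size keeps SNORE within $\sigma\sqrt{d/h}$ of the data on average, up to a factor $O(\log(e/h))$, for every prior (Proposition 3.4). **(c)** We show that random data trap SNORE at a distance of order $\sigma\sqrt{d/h}$ for exponentially many iterations (Proposition 3.5).

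## 2 Re-noising and distance to the data

In this section, we recall the two regularizations (Section 2.1), define the distance that we study (Section 2.2) and review earlier results (Section 2.3). Throughout, $d\ge2$, and $Z,Z',Z''$ are independent vectors with law $\gamma=\mathcal N(0,I_d)$.

### 2.1 Background

**Denoiser.** Let $p$ be the prior and $p_\sigma=p*\mathcal N(0,\sigma^2I_d)$. For $u\sim p$ and $y=u+\sigma Z$, the exact Minimum Mean Square Error denoiser is $D_\sigma(y)=\mathbb E[u\mid y]$. Tweedie's formulas (Efron, 2011) read

$$D_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y),\qquad \nabla D_\sigma(y)=\sigma^{-2}\operatorname{Cov}(u\mid y).\tag{2}$$

**Regularizations.** RED uses $\mathcal P_\sigma=-\log p_\sigma$. SNORE uses

$$\mathcal R_\sigma(x)=-\mathbb E\log p_\sigma(x+\sigma Z)=\mathrm{KL}\big(\mathcal N(x,\sigma^2I_d)\,\|\,p_\sigma\big)+\text{const}.\tag{3}$$

With the averaged denoiser $\bar D_\sigma(x)=\mathbb E D_\sigma(x+\sigma Z)$, we have $\nabla\mathcal R_\sigma(x)=(x-\bar D_\sigma(x))/\sigma^2$. We write $\mathcal J=\mathcal F+\alpha\mathcal R_\sigma$.

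**Algorithm.** Given $x_0$, a step-size $\delta>0$ and independent $Z_k\sim\gamma$, SNORE iterates

$$x_{k+1}=x_k-\delta\nabla\mathcal F(x_k)-h\big(x_k-D_\sigma(x_k+\sigma Z_k)\big),\qquad h=\frac{\alpha\delta}{\sigma^2}.\tag{4}$$

We call $h$ the normalized step-size. The analysis of Renaud et al. (2024a) uses decreasing step-sizes, while their experiments use constant ones.

### 2.2 Distance to the data

The data-fidelity can pull a solution of Problem (1) anywhere. To isolate the effect of the regularization, we subtract this pull and set

$$\hat x=x+\frac{\sigma^2}{\alpha}\nabla\mathcal F(x).$$

At a critical point, $\hat x$ is the denoised reconstruction: it equals $D_\sigma(x)$ for RED and $\bar D_\sigma(x)$ for SNORE. We study $\operatorname{dist}(\hat x,\mathcal M)$, where $\mathcal M$ is the support of $p$.

Our lower bounds use $\mathcal F=0$, so that $\hat x=x$. This case occurs inside inpainting. If missing and observed pixels are independent under $p$, then $\mathcal J$ splits into two terms, and the missing pixels follow (4) with $\mathcal F=0$.

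### 2.3 Related Works

**Convergence of SNORE.** Renaud et al. (2024b) analyze a proximal variant. For constant step-sizes, they bound the gradient norm with constants that depend on the Lipschitz constant of the denoiser. Hurault (2026) proves stationarity for annealed noise levels, and notes that such guarantees do not exclude poor critical points. Park et al. (2026) prove that, with suitable step-sizes, the injected noise allows the iterates to avoid strict saddle points. These results do not locate the iterates relative to the data at a given noise level. Proposition 3.2 gives the sharp location guarantee that follows from saddle avoidance. Proposition 3.4 gives a stronger one for fixed $h$ and large $d$.

**Score smoothing.** The closest phenomenon is due to Scarvelis et al. (2023). They show that a smoothed empirical score points toward barycenters of training points, and they use this effect to generate new samples. We quantify how far from the data such a barycenter can be while remaining stable, for general priors.

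**Step-sizes and Gaussian inequalities.** The idea that gradient noise and step-size select among local minima appears in Kleinberg et al. (2018) and Wu et al. (2018). Here we derive the needed property of the noise from the structure of the denoiser. Our proof uses the inequalities of Gross (1975) and Talagrand (1996), and the contraction theorem of Caffarelli (2000). One step is the power series argument by which De et al. (2020) quantified the correlation inequality of Hu (1997).

## 3 Localization Analysis

We first locate the local minima (Section 3.1). We then bound the distance along the iterations (Section 3.2) and show that this bound is nearly attained (Section 3.3). Proofs are in the Supplementary Material.

**Assumption 3.1.** The support $\mathcal M$ of the prior is compact.

**Assumption 3.2.** The data-fidelity $\mathcal F$ is $\mathcal C^2$ and bounded below, and $\nabla^2\mathcal F\preceq LI_d$ for some $L\ge0$.

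Assumption 3.1 holds for bounded pixel values and includes empirical priors. Assumption 3.2 holds for linear inverse problems with Gaussian noise. We set

$$\kappa=1+L\sigma^2/\alpha,$$

and take $\kappa=1$ when $\mathcal F=0$.

### 3.1 Location of local minima

Let $p^{(r)}$ be the uniform law on the $2d$ points $\pm re_1,\dots,\pm re_d$. The origin is at distance $r$ from its support. A local minimum is called non-degenerate if its Hessian is positive definite. We start with an elementary benchmark.

**Proposition 3.1.** *Under Assumptions 3.1–3.2, every local minimum $x$ of $\mathcal F+\alpha\mathcal P_\sigma$ satisfies $\operatorname{dist}(\hat x,\mathcal M)\le\sigma\sqrt{\kappa d}$. For the prior $p^{(r)}$, the origin is a non-degenerate local minimum of $\mathcal P_\sigma$ if $r<\sigma\sqrt d$, and a strict local maximum if $r>\sigma\sqrt d$.*

Thus a local minimum of $\mathcal P_\sigma$ differs from some clean image by at most $\sigma$ per pixel, in root mean square. Re-noising changes this order of magnitude.

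**Proposition 3.2.** **(a)** *Under Assumptions 3.1–3.2, if $\nabla\mathcal J(x)=0$ and $\nabla^2\mathcal J(x)\succeq0$, then*

$$\operatorname{dist}(\hat x,\mathcal M)\le\kappa\sigma\left(\frac{d}{\sqrt{2\log d}}+\frac{4d}{\log d}\right).$$

**(b)** *For the prior $p^{(r)}$ with $r\le\sigma d/\sqrt{2\log(2d)}$, the origin is a non-degenerate local minimum of $\mathcal R_\sigma$.*

For $\mathcal F=0$, the two bounds agree to first order, including the constant.

Take the largest $r$ in (b). As $d\to\infty$, the ball $\mathcal B(0,r/2)$ has mass tending to $1$ under $\mathcal N(0,\sigma^2I_d)$, and mass tending to $0$ under $p_\sigma$. At this local minimum, the inputs of the denoiser are therefore asymptotically singular with respect to its training distribution, although they have exactly the right noise level.

### 3.2 Constant step-size analysis

To show that the algorithm leaves such minima, we cannot use negative curvature, since there is none at these points. We use the following inequality instead.

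**Proposition 3.3.** *Let $\phi:\mathbb R^d\to\mathbb R$ be convex and $\mathcal C^2$, with bounded gradient and Hessian. Suppose that $X=\nabla\phi(Z)$ is centered. Then, for all $b\in\mathbb R^d$ and $\tau\in(0,1]$,*

$$\mathbb E\phi(Z'+X+b)-\mathbb E\phi(Z')\ \ge\ \tfrac34\,\tau\,\mathbb E\|X\|^2-C_1\tau^2d\log^2(e/\tau),$$

*where $C_1$ is an absolute constant.*

Jensen's inequality only says that the left side is nonnegative. Proposition 3.3 says that a convex function cannot be flat along its own random gradient, once this gradient is large. In SNORE, the left side is a decrease of the objective caused by the gradient noise.

**Proposition 3.4.** *There is an absolute constant $C_2$ such that, under Assumptions 3.1–3.2, if $\kappa h\le1$, the iterates (4) satisfy for all $N\ge1$*

$$\frac1N\sum_{k=0}^{N-1}\mathbb E\operatorname{dist}(\hat x_k,\mathcal M)^2\le C_2\,\kappa\sigma^2\,\frac dh\,\log^2\!\Big(\frac e{\kappa h}\Big)+\frac{6\sigma^2\big(\mathcal J(x_0)-\inf\mathcal J\big)}{\alpha\kappa h^2N}.\tag{5}$$

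*If $\mathcal F=0$ and $x_0\in\operatorname{conv}\mathcal M$, the last term is at most $3\operatorname{diam}(\mathcal M)^2/(h^2N)$.*

Neither the step-size condition nor the first term of (5) depends on the prior. In particular, they do not involve the Lipschitz constant of the denoiser. For fixed $h$ and $\kappa$, SNORE recovers the scale $\sigma\sqrt d$ of its training inputs.

This effect is due to randomness. If $D_\sigma(x_k+\sigma Z_k)$ is replaced by its expectation in (4), the minimum of Proposition 3.2(b) is locally attracting for every $h\le1$.

### 3.3 Sharpness of the dependence on the step-size

**Proposition 3.5.** *There are absolute constants $C_0,h_0>0$ with the following property. Let $C_0\log(d)/d\le h\le h_0$, and set*

$$n=\lceil e^{hd}\rceil,\qquad r=10^{-4}\sigma\sqrt{d/h}.$$

*Let $p$ be the empirical law of $n$ independent uniform points on the sphere of radius $r$. With probability at least $1-1/d$ over these points, the iterates (4) with $\mathcal F=0$ and $x_0=0$ satisfy, for all $N$,*

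$$\mathbb P\big(\operatorname{dist}(x_k,\mathcal M)\ge0.9\,r\ \text{ for all }k\le N\big)\ge1-2Ne^{-hd}.$$

For $N=\lfloor e^{hd/2}\rfloor$, the left side of (5) is then at least of order $\sigma^2d/h$, while its last term is negligible. Hence (5) is optimal up to its logarithmic factor in this whole range of step-sizes. The scale $\sigma\sqrt{d/h}$ joins those of Section 3.1. It is $\sigma\sqrt d$ for $h$ of order $1$, and $\sigma d/\sqrt{\log d}$ for $h$ of order $\log(d)/d$.

## 4 An example with images

Let $d$ be a power of two and let $w_1,\dots,w_d\in\{-1,1\}^d$ be the Walsh–Hadamard patterns. Take $p$ uniform on the $2d$ black and white images $\frac12(\mathbf 1\pm w_i)$. Up to an isometry, this is $p^{(r)}$ with $r=\sqrt d/2$. Its center is the uniform grey image, which differs from every clean image by $1/2$ at every pixel.

By Proposition 3.1, the grey image is a strict local *maximum* of $\mathcal P_\sigma$ for every $\sigma<1/2$. By Proposition 3.2, it is a non-degenerate local *minimum* of $\mathcal R_\sigma$ for every

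$$\sigma\ge\sqrt{\log(2d)/(2d)}.$$

For $256\times256$ images, this threshold is below $2.42/255$. Both statements thus hold throughout the range $[2.5/255,\,50/255]$ used in the experiments of Renaud et al. (2024a). Annealing over this range does not remove the spurious minimum from the objective.

## 5 Conclusion

Re-noising creates local minima as far as $(1+o(1))\sigma d/\sqrt{2\log d}$ from the data, and no farther. A constant step-size reduces the distance at which SNORE can remain to $\sigma\sqrt{d/h}$, up to a factor $O(\log(e/h))$. The step-size is therefore part of the regularization, and removing the gradient noise can be harmful.

We do not know whether the logarithm in (5) is needed. The absolute constants in Propositions 3.3–3.5 are not optimized, so these results are scaling laws and not tuning rules. Our analysis also assumes the exact denoiser.

# Supplementary Material

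Supplement A attaches a convex potential to each point. Supplement B proves the results on local minima. Supplement C proves the Gaussian inequality and the constant step-size bound. Supplement D proves the lower bound.

## A The local convex potential

Set $\Phi(y)=\log p_\sigma(y)+\|y\|^2/(2\sigma^2)$ and, for $x\in\mathbb R^d$,

$$\phi_x(z)=\Phi(x+\sigma z)-\langle\bar D_\sigma(x),z\rangle/\sigma.$$

By (2),

$$\nabla\phi_x(z)=\frac{D_\sigma(x+\sigma z)-\bar D_\sigma(x)}\sigma,\qquad\nabla^2\phi_x(z)=\nabla D_\sigma(x+\sigma z)\succeq0.$$

Both derivatives are bounded by Assumption 3.1, and $\mathbb E\nabla\phi_x(Z)=0$. Gaussian integration by parts gives

$$H_x:=\mathbb E\nabla^2\phi_x(Z)=\mathbb E[\nabla\phi_x(Z)Z^\top],\qquad\nabla^2\mathcal R_\sigma(x)=(I_d-H_x)/\sigma^2.\tag{6}$$

Expanding the square in $\mathcal R_\sigma(x)=\mathbb E\big[\|x+\sigma Z\|^2/(2\sigma^2)-\Phi(x+\sigma Z)\big]$ gives, for all $w$,

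$$\mathcal R_\sigma(x+\sigma w)=\mathcal R_\sigma(x)+\sigma\langle\nabla\mathcal R_\sigma(x),w\rangle+\tfrac12\|w\|^2-\mathbb E[\phi_x(Z'+w)-\phi_x(Z')].\tag{7}$$

Finally, the law of $u$ given $y=x+\sigma z$ is supported on $\mathcal M$. Its second moment about any point $c$ gives

$$\operatorname{dist}(c,\mathcal M)^2\le\|D_\sigma(x+\sigma z)-c\|^2+\sigma^2\operatorname{tr}\nabla^2\phi_x(z).\tag{8}$$

## B Proofs of Section 3.1

### B.1 Proof of Proposition 3.1

At a local minimum, the first and second order conditions give $\hat x=D_\sigma(x)$ and $\nabla D_\sigma(x)\preceq\kappa I_d$. The bound is (8) with $z=0$ and $c=\hat x$.

For $p^{(r)}$, the posterior at $y=0$ is the prior. Hence $\nabla\mathcal P_\sigma(0)=0$ and $\sigma^2\nabla^2\mathcal P_\sigma(0)=(1-r^2/(d\sigma^2))I_d$. ∎

### B.2 Proof of Proposition 3.2

**Lemma B.1.** *Let $\phi$ be as in Proposition 3.3, with $H=\mathbb E\nabla^2\phi(Z)\preceq\kappa I_d$. For every $s>0$,*

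$$s\,\mathbb E\|\nabla\phi(Z)\|\le\operatorname{tr}H+2\sqrt{2\pi}\,\kappa\,e^{s^2/2}/s.$$

*Proof.* Normalize $\mathbb E\phi(Z)=0$. For a unit vector $\theta$, let $g_\theta(t)=\mathbb E\phi(t\theta+Z_\perp)$, where $Z_\perp$ is standard Gaussian on $\theta^\perp$. The function $g=g_\theta$ is convex. For $\xi\sim\mathcal N(0,1)$, it satisfies

$$\mathbb Eg(\xi)=0,\qquad\mathbb Eg'(\xi)=0,\qquad\mathbb Eg''(\xi)\le\kappa.$$

Jensen's inequality gives $g(0)\le0$. For $t\ge0$ and $v\le t$, we have $\mathbb P(\xi<v)\le e^{(t^2-v^2)/2}$. Therefore

$$g'(t)\le\mathbb E\big[(g'(t)-g'(\xi))\mathbf 1_{\xi<t}\big]=\int_{-\infty}^tg''(v)\,\mathbb P(\xi<v)\,dv\le\sqrt{2\pi}\,\kappa\,e^{t^2/2}.$$

We integrate over $[0,s]$, using $t^2\le st$, and obtain for every $\theta$

$$g_\theta(s)\le2\sqrt{2\pi}\,\kappa\,e^{s^2/2}/s.\tag{9}$$

Now fix $z$, and choose $\theta$ such that $\nabla\phi(z)=\|\nabla\phi(z)\|\theta$. Since $\phi$ lies above its tangent at $z$,

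$$g_\theta(s)\ge\phi(z)+s\|\nabla\phi(z)\|-\langle\nabla\phi(z),z\rangle.$$

Combine this with (9) and integrate over $z\sim\gamma$. As $\mathbb E\langle\nabla\phi(Z),Z\rangle=\operatorname{tr}H$, the lemma follows. ∎

**Part (a).** The hypotheses and (6) give $\hat x=\bar D_\sigma(x)$ and $H_x\preceq\kappa I_d$. Taking square roots in (8) and averaging over $z$, we get

$$\operatorname{dist}(\hat x,\mathcal M)\le\sigma\,\mathbb E\|\nabla\phi_x(Z)\|+\sigma\sqrt{\kappa d}.$$

Lemma B.1 with $s=\sqrt{2\log d}$ yields

$$\mathbb E\|\nabla\phi_x(Z)\|\le\frac{\kappa d}{\sqrt{2\log d}}+\frac{\sqrt{2\pi}\,\kappa d}{\log d}.$$

We conclude with $\sqrt{\kappa d}\le\kappa d/\log d$ and $\sqrt{2\pi}+1<4$.

**Part (b).** The prior is invariant under signed permutations of the coordinates. So $\bar D_\sigma(0)=0$ and $H_0=\lambda I_d$ for some $\lambda\ge0$. The vector $D_\sigma(\sigma Z)$ is a convex combination of the points $\pm re_i$ with positive weights. By (6),

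$$d\lambda=\frac1\sigma\mathbb E\langle Z,D_\sigma(\sigma Z)\rangle<\frac r\sigma\,\mathbb E\|Z\|_\infty\le\frac r\sigma\sqrt{2\log(2d)}\le d.$$

Hence $\nabla\mathcal R_\sigma(0)=0$ and $\nabla^2\mathcal R_\sigma(0)\succ0$. ∎

## C Proofs of Section 3.2

### C.1 Tools

We use three classical results. Here $W_2$ is the quadratic Wasserstein distance.

- **Talagrand and Gross inequalities.** Every probability measure $\mu$ satisfies $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$. If $\mu=e^g\gamma$ with $g$ smooth, then $2\,\mathrm{KL}(\mu\|\gamma)\le\int\|\nabla g\|^2d\mu$.
- **Caffarelli's theorem**, in the form of Fathi et al. (2020). If the probability measure $\mu=e^g\gamma$ has a finite second moment and $g$ is convex, the optimal transport map from $\mu$ to $\gamma$ is $\nabla\chi$, with $\chi$ convex and $\nabla\chi$ $1$-Lipschitz.
- **Markov's inequality for polynomials.** On an interval of length $l$, a polynomial $f$ of degree at most $q$ satisfies $\max|f'|\le(2q^2/l)\max|f|$.

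The first one has the following standard consequence.

**Lemma C.1.** *Let $Y$ be a square integrable function of $Z$, and let $S$ be $Y$ plus an independent standard Gaussian vector. On an extended probability space, there is $\tilde Z\sim\gamma$, independent of $S$, with $\mathbb E\|\tilde Z-Z\|^2\le\mathbb E\|Y\|^2$.*

*Proof.* Writing the mutual information of $Z$ and $S$ in two ways, we have

$$\mathbb E\,\mathrm{KL}(\operatorname{Law}(Z|S)\|\gamma)=\mathbb E\,\mathrm{KL}(\operatorname{Law}(S|Z)\|\operatorname{Law}(S))\le\mathbb E\,\mathrm{KL}(\operatorname{Law}(S|Z)\|\gamma)=\tfrac12\mathbb E\|Y\|^2.$$

Given $S$, couple $Z$ optimally with a vector $\tilde Z$ of law $\gamma$. These couplings can be chosen measurably. The conditional law of $\tilde Z$ does not depend on $S$, and Talagrand's inequality gives the bound. ∎

### C.2 Proof of Proposition 3.3

Let $G$ be the left side of the inequality. Set $m=\mathbb E\|X\|^2$ and $H=\mathbb E[XZ^\top]=\mathbb E\nabla^2\phi(Z)\succeq0$. Convexity and $\mathbb EX=0$ give, for any square integrable $W$ defined jointly with $Z$,

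$$\mathbb E\phi(W+b)-\mathbb E\phi(Z)\ge\mathbb E\langle X,W-Z\rangle.\tag{10}$$

Jensen's inequality and (10) with $W=Z$ show that $G\ge0$. Steps 1 to 3 apply (10) to three other couplings.

**Step 1: a bound for each subspace.** Let $P$ be an orthogonal projector and $Q=I_d-P$. Set $m_P=\mathbb E\|PX\|^2$ and $m_Q=m-m_P$. We claim that

$$G\ge m_P-\operatorname{tr}(PH)-\sqrt{m_Pm_Q}.\tag{11}$$

Let $S=P(X+Z')$ and $a_Q=\mathbb E[QX\mid S]$. Since $S$ is a function of $PX+Z'$, Lemma C.1 provides $\tilde Z\sim\gamma$ independent of $S$, with $\mathbb E\|\tilde Z-Z\|^2\le m_P$. The vector $QZ'$ is independent of $(X,S)$. Jensen's inequality conditionally on $(S,QZ')$ thus gives

$$\mathbb E\phi(Z'+X+b)\ge\mathbb E\phi(S+a_Q+QZ'+b)=\mathbb E\phi(S+a_Q+Q\tilde Z+b).$$

By (10),

$$G\ge m_P-\operatorname{tr}(PH)+\mathbb E\|a_Q\|^2+\mathbb E\langle QX,\tilde Z-Z\rangle.$$

The Cauchy–Schwarz inequality proves (11).

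**Step 2: a bound by the recoverable part of $X$.** From now on, let $t=1/100$, $S=tX+Z''$ and $a=\mathbb E[X\mid S]$. Lemma C.1 provides a new $\tilde Z\sim\gamma$ independent of $S$, with $\mathbb E\|\tilde Z-Z\|^2\le t^2m$. Conditioning on $(S,Z')$, we get

$$\mathbb E\phi(Z'+X+b)\ge\mathbb E\phi(Z'+a+b)=\mathbb E\phi(\tilde Z+a+b).$$

By (10) and the Cauchy–Schwarz inequality,

$$G\ge\mathbb E\|a\|^2-tm.\tag{12}$$

**Step 3: the added noise as a convex gradient.** The law of $S$ is $e^g\gamma$, where

$$g(y)=\log\mathbb E\exp\big(t\langle y,X\rangle-t^2\|X\|^2/2\big)$$

is convex and $\nabla g(S)=ta$. Let $\chi$ be given by Caffarelli's theorem. The optimal map from $\gamma$ to the law of $S$ is the gradient of the conjugate $\chi^*$. The domain of $\chi^*$ is convex and has full measure, so it is $\mathbb R^d$. Since $\nabla\chi$ is $1$-Lipschitz, $\psi=\chi^*-\frac12\|\cdot\|^2$ is convex.

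Set $U=\nabla\psi(Z)$. Then $Z+U$ has the law of $S$, so $\mathbb EU=0$. The Talagrand and Gross inequalities give

$$\mathbb E\|U\|^2=W_2^2(e^g\gamma,\gamma)\le t^2\,\mathbb E\|a\|^2\le m.$$

The matrix $K=\mathbb E[UZ^\top]$ is the Hessian at $0$ of the convex function $y\mapsto\mathbb E\psi(y+Z)$. It is therefore symmetric positive semidefinite. Equating the covariances of $S$ and $Z+U$ gives $t^2\mathbb E[XX^\top]=2K+\mathbb E[UU^\top]$. Hence, for every orthogonal projector $Q$,

$$\operatorname{tr}(QK)\ge\tfrac{t^2}2\big(m_Q-\mathbb E\|a\|^2\big).\tag{13}$$

The function $s\mapsto\mathbb E\phi(Z'+sX+b)$ is convex and minimal at $0$, so it is nondecreasing on $[0,1]$. With (10), we obtain

$$G\ge\mathbb E\phi(Z+U+b)-\mathbb E\phi(Z)\ge\mathbb E\langle X,U\rangle.\tag{14}$$

**Step 4: correlation of two convex gradients.** This step follows the method of De et al. (2020). Expand $X=\sum_{k\ge1}X_k$ and $U=\sum_{k\ge1}U_k$ in Hermite components of degree $k$ in $Z$. Set

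$$c_k=\mathbb E\langle X_k,U_k\rangle,\qquad f(\rho)=\sum_{k\ge1}c_k\rho^k.$$

Since $X_1=HZ$ and $U_1=KZ$, we have $c_1=\operatorname{tr}(HK)$. The Cauchy–Schwarz inequality gives $\sum_k|c_k|\le m$.

For $0<\rho<1$, consider the vector fields

$$z\mapsto\mathbb E\nabla\phi\big(\sqrt\rho\,z+\sqrt{1-\rho}\,Z'\big),\qquad z\mapsto\mathbb E\nabla\psi\big(\sqrt\rho\,z+\sqrt{1-\rho}\,Z'\big).$$

They are smooth gradients of convex functions, so their Jacobians $A(z)$ and $B(z)$ are symmetric positive semidefinite. Their Hermite components are $\rho^{k/2}X_k$ and $\rho^{k/2}U_k$. Consequently,

$$\rho f'(\rho)=\sum_kk\rho^kc_k=\mathbb E\operatorname{tr}\big(A(Z)B(Z)\big)\ge0.$$

By (14), $0\le f\le f(1)\le G$ on $[0,1]$. On $[0,1/2]$, the truncation of $f$ at degree $q\ge1$ is thus bounded in absolute value by $G+2^{-q}m$. Markov's inequality for polynomials yields

$$\operatorname{tr}(HK)=f'(0)\le4q^2\big(G+2^{-q}m\big).\tag{15}$$

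**Step 5: conclusion.** Since $\operatorname{tr}H\le\sqrt{md}$, inequality (11) with $P=I_d$ gives $G\ge m-\sqrt{md}\ge\frac34m-d$. This proves the proposition for $\tau\ge1/100$, provided that $C_1\ge10^4$. The proposition is also clear if $G\ge\tau m$.

Suppose then that $\tau<1/100$ and $G<\tau m$. In particular $m>0$. By (12), $\mathbb E\|a\|^2\le m/50$.

Let $P$ project on the eigenspaces of $H$ with eigenvalue at most $m/(2d)$. Then $\operatorname{tr}(PH)\le m/2$ and $H\succeq\frac m{2d}Q$. If $m_Q\le m/10$, inequality (11) would give $G\ge(0.9-0.5-0.3)m$, a contradiction. So $m_Q>m/10$, and (13) gives

$$\operatorname{tr}(HK)\ge\frac m{2d}\operatorname{tr}(QK)\ge2\cdot10^{-6}\,\frac{m^2}d.$$

With $q=\lceil\log_2(1/\tau)\rceil$, inequality (15) gives $\operatorname{tr}(HK)\le8q^2\tau m$. Therefore

$$m\le4\cdot10^6q^2\tau d\le10^7\,\tau d\log^2(e/\tau).$$

For $C_1=10^7$, the right side of the claimed inequality is then nonpositive, while $G\ge0$. ∎

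### C.3 Proof of Proposition 3.4

Fix $x$, and set $V=\nabla\phi_x(Z)$ and

$$v(x)=\mathbb E\|V\|^2,\qquad\eta(x)=\frac{\sigma^2}{\alpha^2}\|\nabla\mathcal J(x)\|^2=\frac{\|\hat x-\bar D_\sigma(x)\|^2}{\sigma^2}.$$

One step of (4) from $x$ is $x^+=x+\sigma(b+hV)$, with $b=-\delta\nabla\mathcal J(x)/\sigma$. Note that $\|b\|^2=h^2\eta$ and $\sigma\langle\nabla\mathcal J(x),b\rangle=-\alpha h\eta$. Using (7), Assumption 3.2 and $\mathbb EV=0$, we get

$$\mathbb E\mathcal J(x^+)\le\mathcal J(x)-\alpha h\eta+\frac{\alpha\kappa h^2}2(\eta+v)-\alpha\,\mathbb E\big[\phi_x(Z'+hV+b)-\phi_x(Z')\big].$$

We apply Proposition 3.3 to $\phi=h\phi_x$, for which $X=hV$, with $\tau=\kappa h$. Writing $\Lambda=\log(e/(\kappa h))$, it gives

$$\mathbb E\big[\phi_x(Z'+hV+b)-\phi_x(Z')\big]\ge\tfrac34\kappa h^2v-C_1\kappa^2hd\Lambda^2.$$

Since $\kappa h\le1$, we deduce the descent inequality

$$\mathbb E\mathcal J(x^+)\le\mathcal J(x)-\frac{\alpha\kappa h^2}4\big(\eta(x)+v(x)\big)+C_1\alpha\kappa^2hd\Lambda^2.\tag{16}$$

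Each $x_k$ is a bounded random variable, because $D_\sigma$ is bounded and $\nabla\mathcal F$ is continuous. The function $\mathcal J$ is bounded below by (3) and Assumption 3.2. Summing (16) along the iterations gives

$$\frac1N\sum_{k=0}^{N-1}\mathbb E[\eta(x_k)+v(x_k)]\le\frac{4C_1\kappa d\Lambda^2}h+\frac{4(\mathcal J(x_0)-\inf\mathcal J)}{\alpha\kappa h^2N}.$$

Next, average (8) over $z\sim\gamma$ with $c=\hat x$. Since $\operatorname{tr}H_x\le\sqrt{dv}\le(d+v)/2$,

$$\operatorname{dist}(\hat x,\mathcal M)^2\le\sigma^2(\eta+v+\operatorname{tr}H_x)\le\sigma^2\big(\tfrac32(\eta+v)+\tfrac d2\big).$$

This proves (5) with $C_2=6C_1+1$.

Finally, (3) and the convexity of the Kullback–Leibler divergence give

$$\mathcal R_\sigma(x_0)-\inf\mathcal R_\sigma\le\frac1{2\sigma^2}\int\|x_0-u\|^2\,p(du).$$

This is at most $\operatorname{diam}(\mathcal M)^2/(2\sigma^2)$ if $x_0\in\operatorname{conv}\mathcal M$. ∎

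## D Proof of Proposition 3.5

For a single query, rotation invariance bounds an exponential moment of the denoiser on average over the data (Step 1). We show that, for most data sets, this bound holds simultaneously for all queries in a region around the origin (Steps 2 and 3). It then keeps the iterates in this region (Step 4).

**Notation.** By scaling, we take $\sigma=1$. The data are $u_1,\dots,u_n$. They have the same norm, so

$$D_\sigma(y)=\sum_i\pi_i(y)u_i,\qquad\pi_i(y)=\frac{e^{\langle y,u_i\rangle}}{\sum_je^{\langle y,u_j\rangle}}.$$

Set

$$\ell=\log n\in[hd,2hd],\qquad T=r\sqrt{2\ell},\qquad\theta=\frac{80\ell}T,\qquad\omega=h\theta r=40h\sqrt{2\ell}.$$

We choose $h_0$ small enough and then $C_0\ge20$ large enough. Thus $\ell$ and $d/\ell$ exceed any prescribed absolute constant, $e^{-\ell/10}\le d^{-2}$ and $h\ell\ge1/d$. Direct substitution gives

$$100\ell\le T\le\min\Big(r^2,\frac d{5000}\Big),\quad\omega r\le\frac\ell{100},\quad\frac{\omega^2r^2}d\le\frac{h\ell}{100},\quad\frac\omega4+\frac{\omega^2}{32}\le\frac{h\ell}{100}.\tag{17}$$

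Concentration of the Gaussian norm gives

$$\mathbb P\big(\big|\|Z\|-\sqrt d\big|>0.01\sqrt d\big)\le e^{-3\ell}.\tag{18}$$

A uniform point $u$ on a centered sphere of radius at most $r$ in $\mathbb R^k$ satisfies $\mathbb Ee^{\langle u,w\rangle}\le e^{r^2\|w\|^2/(2k)}$. So, for a fixed unit vector $\zeta$,

$$\mathbb P\big(\max_i|\langle u_i,\zeta\rangle|>2T/\sqrt d\big)\le2e^{-3\ell}.\tag{19}$$

Define

$$\Omega=\{x\in\operatorname{conv}(0,u_1,\dots,u_n):\max_i|\langle x,u_i\rangle|\le T/20\},\qquad\mathcal B=\{x:\|x\|^2\le T/20\}.$$

On this convex hull, $\|x\|^2\le\max_i|\langle x,u_i\rangle|$. Hence $\Omega\subset\mathcal B$. Points of $\mathcal B$ have norm at most $\sqrt d/40$.

For $x\in\mathcal B$ and $\|w\|=\omega$, define an exponential moment and its truncated version:

$$\Psi(x,w)=\mathbb E_Z\sum_i\pi_i(x+Z)e^{\langle u_i,w\rangle},\qquad\tilde\Psi(x,w)=\mathbb E_Z\frac{\sum_iq_ie^{\langle u_i,w\rangle}}{e^{0.9T}+\sum_iq_i},$$

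where $q_i=\exp\big(\min(\langle x,u_i\rangle,T/20)+\langle Z,u_i\rangle\big)$. By (17), each $e^{\langle u_i,w\rangle}$ is at most $e^{\ell/100}$.

**Step 1: average over the data.** Fix $(x,w)$ and let $y=x+Z$. Draw $u_*$ among the $u_i$ with probabilities $\pi_i(y)$, so that $\mathbb E\Psi(x,w)=\mathbb Ee^{\langle u_*,w\rangle}$. Write $u_*=\lambda y+u_\perp$ with $u_\perp\perp y$.

Given $y$, the law of $u_*$ is invariant under the orthogonal maps that fix $y$. So, given $(y,\lambda)$, the vector $u_\perp$ is uniform on a sphere of $y^\perp$ of radius at most $r$. By (17),

$$\mathbb E[e^{\langle u_\perp,w\rangle}\mid y,\lambda]\le e^{h\ell/100}.$$

By (18) and (19), outside an event of probability $3e^{-3\ell}$, we have $\|y\|\ge\sqrt d/2$ and $|\lambda|\le4T/d\le1/4$. Gaussian concentration and (17) give

$$\mathbb Ee^{|\langle Z,w\rangle|/4}\le e^{\omega/4+\omega^2/32}\le e^{h\ell/100}.$$

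Lastly, (19) shows that $\max_i\langle x,u_i\rangle\le T/20$ outside an event of probability $2e^{-3\ell}$, and in that case $\tilde\Psi\le\Psi$. The exceptional events contribute at most $5e^{-3\ell+\ell/100}$. Altogether,

$$\mathbb E\tilde\Psi(x,w)\le\exp\big(|\langle x,w\rangle|/4+h\ell/50\big)+e^{-2\ell}.\tag{20}$$

**Step 2: uniform concentration.** The ratio that defines $\tilde\Psi$ is a weighted average of numbers in $[0,e^{\ell/100}]$. Deleting its $i$-th term changes it by at most $e^{\ell/100}q_i/(e^{0.9T}+q_i)$. Let $\beta=0.85T/r^2$, which is at most $1$. For any value of $u_i$,

$$\mathbb E_Z\frac{q_i}{e^{0.9T}+q_i}\le\mathbb E_Z\min\big(1,e^{\langle Z,u_i\rangle-0.85T}\big)\le\mathbb E_Ze^{\beta(\langle Z,u_i\rangle-0.85T)}=e^{-0.7225\ell}.$$

Replacing one data point thus changes $\tilde\Psi(x,w)$ by at most $c=2e^{-0.71\ell}$. McDiarmid's inequality (1989) bounds the probability of an upper deviation $s$ by $\exp(-2s^2/(nc^2))$. Hence

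$$\mathbb P\big(\tilde\Psi(x,w)>\mathbb E\tilde\Psi(x,w)+e^{-\ell/10}\big)\le\exp\big(-e^{0.22\ell}/2\big)\le e^{-d^4/2}.$$

The numbers $r$ and $\omega$ and the radius of $\mathcal B$ are at most $d$. Take $d^{-3}$-nets of $\mathcal B$ and of the sphere $\|w\|=\omega$. They form at most $(3d^4)^{2d}$ pairs. The function $\log\tilde\Psi$ is $2r$-Lipschitz in $x$ and $r$-Lipschitz in $w$. Moving to the nearest pair therefore changes $\log\tilde\Psi-|\langle x,w\rangle|/4$ by at most $4d^{-2}$.

We use a union bound, (20), $h\ell\ge1/d$, and $e^a+\varepsilon\le e^{a+\varepsilon}$ for $a,\varepsilon\ge0$. With probability at least $1-1/(2d)$, we obtain

$$\tilde\Psi(x,w)\le\exp\big(|\langle x,w\rangle|/4+h\ell/2\big)\quad\text{for all }x\in\mathcal B,\ \|w\|=\omega.\tag{21}$$

**Step 3: removing the truncation.** Write $u_i=r\xi/\|\xi\|$ with $\xi\sim\gamma$. For a fixed unit vector $\zeta$, the Gaussian tail lower bound and (18) give

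$$\mathbb P\big(\langle u_i,\zeta\rangle\ge0.98\,T/\sqrt d\big)\ge\mathbb P\big(\xi_1\ge0.99\sqrt{2\ell}\big)-\mathbb P\big(\|\xi\|>1.01\sqrt d\big)\ge e^{-0.99\ell}.$$

Apply this with $\zeta=Z/\|Z\|$, conditionally on $Z$. By independence and (18), the event $\{\max_i\langle Z,u_i\rangle<0.97T\}$ has joint probability at most $e^{-3\ell}+\exp(-e^{\ell/100})\le2e^{-3\ell}$. So, with probability at least $1-2e^{-2\ell}\ge1-1/(2d)$ over the data,

$$\mathbb P_Z\big(\max_i\langle Z,u_i\rangle<0.97T\big)\le e^{-\ell}.\tag{22}$$

Fix data that satisfy (21) and (22), and let $x\in\Omega$. Then $q_i=e^{\langle x+Z,u_i\rangle}$, and $\sum_iq_i\ge e^{0.92T}$ outside the event in (22). It follows that

$$\Psi(x,w)-\tilde\Psi(x,w)\le e^{\ell/100}\big(e^{-0.02T}+e^{-\ell}\big)\le h\ell/2.$$

Take $w=\pm h\theta u_j$. This vector has norm $\omega$ and satisfies $|\langle x,w\rangle|\le4h\ell$. Jensen's inequality and (21) give

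$$\mathbb E_Z\,e^{\langle D_\sigma(x+Z),w\rangle}\le\Psi(x,w)\le e^{2h\ell}\quad\text{for all }x\in\Omega.\tag{23}$$

**Step 4: exit time.** Let $\nu$ be the first $k$ such that $x_k\notin\Omega$. Fix an index $j$ and a sign, and set

$$M_k=\pm\theta\langle x_k,u_j\rangle,\qquad a_k=\mathbb E[e^{M_k}\mathbf 1_{\nu\ge k}].$$

We have $x_{k+1}=(1-h)x_k+hD_\sigma(x_k+Z_k)$. By (23) and the concavity of $s\mapsto s^{1-h}$,

$$a_{k+1}\le e^{2h\ell}\,\mathbb E\big[e^{(1-h)M_k}\mathbf 1_{\nu>k}\big]\le e^{2h\ell}a_k^{1-h}.$$

Since $a_0=1$, induction gives $a_k\le e^{2\ell}$ for all $k$.

The iterates stay in $\operatorname{conv}(0,u_1,\dots,u_n)$. So, on the event $\nu=k$, one of the $2n$ choices of index and sign has $M_k>\theta T/20=4\ell$. Hence

$$\mathbb P(\nu=k)\le2n\,e^{2\ell}e^{-4\ell}=2e^{-\ell},\qquad\mathbb P(\nu\le N)\le2Ne^{-hd}.$$

Finally, every $x\in\Omega$ satisfies $\|x-u_i\|^2\ge r^2-T/10\ge0.9\,r^2$ for all $i$. Thus $\operatorname{dist}(x,\mathcal M)\ge0.9\,r$ on $\Omega$. ∎
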